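# When Do Accumulated Gradients Cancel? A Sharp Threshold for Gradient-based Partitioning in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CFL-GP algorithm of Kim, Kim and de Veciana clusters federated clients by their gradients averaged over training. Its guarantees assume that these averages differ between distributions. The averages, however, are taken at models trained by the clusters themselves, and they might cancel. We determine when training creates the required gap. For smooth strongly convex losses with distinct minimizers, gradients averaged over trained models cannot cancel if the condition number is at most $3+2\sqrt2$, and they can cancel at every larger condition number. The same constant is the exact threshold for CFL-GP to recover the clusters from every initialization, with small steps and a long clustering period, once clusters are matched to models by an *anchored* rule. With its original matching rule, CFL-GP can misclassify clients forever at every condition number above one. The anchored rule succeeds for all strongly convex quadratics, and giving the anchor extra weight makes it succeed at every condition number.

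## 1. Introduction

Clustered Federated Learning (CFL) serves clients with heterogeneous data by dividing them into groups and training one model per group (Sattler et al., 2020; Ghosh et al., 2020). The groups are unknown, so they must be learned together with the models.

Kim et al. (2024) proposed CFL-GP for this task. The Central Unit (CU) periodically broadcasts one of its $K$ models, keeps a running average of each client's gradients at each model, and clusters these averages. Their analysis needs no warm start. It relies instead on their Assumption 3, that the averaged gradients of different distributions always stay $\Delta_g>0$ apart.

This assumption concerns the run of the algorithm. The clusters determine the models, the models determine the gradients, and the gradients determine the next clusters. The assumption can fail at the first broadcast, since two quadratic losses with an invertible Hessian difference have equal gradients at some model. One may hope that training repairs such accidents: at the optimum of a mixed cluster, the members' gradients sum to zero without all vanishing, so they disagree. But CFL-GP averages over many models, and disagreements at different models can cancel. This leads us to ask:

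*"Does training create its own gradient gap, or can the clustering steer the models so that the gap cancels forever?"*

The answer depends on the condition number $\kappa$ and on the step that decides which cluster receives which model. Our *main contributions* are as follows.

**Algorithm design:** We let each model follow the lowest-numbered client of its cluster, called its anchor. This needs no additional gradients or communication.

**Theoretical analysis:** We prove that averages over trained models cannot cancel when $\kappa\le3+2\sqrt2$, when the losses are quadratic, or when $K=2$. In each case anchored CFL-GP recovers the clusters from every initialization, with no gradient gap assumed. Reweighting the anchor extends this to every $\kappa$. To our knowledge, these are the first such guarantees for CFL-GP or a variant of it.

**Worst-case evaluation:** We construct instances on which the anchored rule never finds the clusters, for every $\kappa>3+2\sqrt2$, and instances on which the original rule never finds them, for every $\kappa>1$. Neither construction depends on tie-breaking.

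## 2. System Model

There are $C$ clients and $K\ge2$ distributions. The nonempty set $\mathcal S_j^*$ contains the clients with distribution $j$, whose population loss $F_j:\mathbb R^d\to\mathbb R$ has minimizer $\theta_j^*$. At iteration $t$, a client $c\in\mathcal S_j^*$ that receives $\theta$ returns the minibatch gradient
$$\nabla f_c^{(t)}(\theta)=\nabla F_j(\theta)+e_c^{(t)}(\theta).$$
The CU maintains $K$ models in a compact convex set $\Theta$, and $K$ nonempty clusters $\mathcal S_k^{(t)}$ that partition the clients.

**Problem 1** (Exact recovery). *From arbitrary initial models and clusters, achieve $\{\mathcal S_k^{(t)}\}_{k=1}^K=\{\mathcal S_j^*\}_{j=1}^K$, as unordered partitions, for all sufficiently large $t$.*

**Notation:** We write $[K]=\{1,\dots,K\}$. A *mixture* is a convex combination of the losses, and a *trained model* is the minimizer of a mixture.

## 3. Algorithm

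Algorithm 1 covers both CFL-GP and our variant. With $\alpha=1$ and maximum-overlap matching, it is CFL-GP with learning rate $\eta_k^{(t)}/|\mathcal S_k^{(t)}|$ and no deadline on cluster updates. The projection $\Pi_\Theta$ enforces the boundedness of the models that Kim et al. assume.

---
**Algorithm 1** Gradient-based partitioning

**Input:** initial models and clusters, period $P\ge2$, weight $\alpha\in(0,1]$, step sizes $\eta_k^{(t)}$, a matching rule. Set $\mathbf G=0\in\mathbb R^{Kd\times C}$.

For $t=0,1,\dots$:

1. For each $k$, set $\theta_k^{(t+1)}:=\Pi_\Theta\big(\theta_k^{(t)}-\eta_k^{(t)}\sum_{c\in\mathcal S_k^{(t)}}\lambda_c\nabla f_c^{(t)}(\theta_k^{(t)})\big)$.
2. If $t\bmod P\ne1$, keep the clusters and skip Lines 3–5.
3. Take the next $\bar k$ in the cyclic order $1,\dots,K$ and broadcast $\theta_{\bar k}^{(t)}$. Set block $\bar k$ of column $c$ of $\mathbf G$ to the average of client $c$'s gradients over all broadcasts of model $\bar k$ so far.
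4. Project the columns of $\mathbf G$ onto its $K$ leading left singular vectors, and compute an optimal $K$-means partition.
5. Match its parts to the models to obtain $\{\mathcal S_k^{(t+1)}\}_{k=1}^K$.

---

**Model update (Line 1).** The *anchor* of a cluster $\mathcal S$ is its lowest-numbered client. Each member has weight $\lambda_c=\alpha/|\mathcal S|$, and the anchor receives an additional $1-\alpha$.

**Cluster update (Lines 3–4).** The matrix $\mathbf G$ is the gradient profile matrix. We call $K$ consecutive cluster updates, for $\bar k=1,\dots,K$, a *sweep*.

**Cluster-model matching (Line 5).** The *maximum-overlap rule* of CFL-GP maximizes the number of clients that keep their model. Under our *anchored rule*, every client that is an anchor both before and after the update keeps its model. The remaining clusters take the remaining models in any order.

## 4. Theoretical Analysis

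**Assumption 1** (Losses). Each $F_j$ is $\mu$-strongly convex and $L$-smooth, and $\Delta=\min_{i\ne j}\|\theta_i^*-\theta_j^*\|>0$. The set $\Theta$ contains all trained models and has diameter $W$.

**Assumption 2** (Noise and steps). Given the past, each noise vector has mean zero and second moment at most $\sigma^2$. The step sizes are determined by the past and satisfy $0<\eta_0\le\eta_k^{(t)}\le\eta_1\le1/(\mu+L)$.

Both assumptions hold throughout. We put $\kappa=L/\mu$ and $q=(\kappa-1)/(\kappa+1)$, so that $\kappa=3+2\sqrt2$ corresponds to $q=1/\sqrt2$. We examine (1) the gradient gap, (2) clustering performance, and (3) sharpness.

### (1) Gradient gap

Suppose that one model serves distribution $a$, together with a changing selection of distributions from a set $B$. The following quantity measures whether averaging must expose at least one of the intruders.

**Definition 1** (Trained gap). For $a\in[K]$ and nonempty $B\subseteq[K]\setminus\{a\}$, let $\mathcal M(a,B)$ be the set of minimizers of mixtures of $\{a\}\cup B$ that give $a$ weight at least $1-\alpha$. Set
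$$\Delta_{\rm tr}=\inf_{a,B,\nu}\ \max_{j\in B}\big\|\mathbb E_{\theta\sim\nu}[\nabla F_j(\theta)-\nabla F_a(\theta)]\big\|,$$
where $\nu$ ranges over finitely supported probability measures on $\mathcal M(a,B)$.

Unlike $\Delta_g$, the trained gap depends only on the losses and on $\alpha$. Appendix B.1 proves the following.

**Theorem 1.**

*(a) If $\alpha(\kappa-1)<2+2\sqrt2$, then $\bar q=q(1+(\sqrt2-1)\alpha)<1$ and $\Delta_{\rm tr}\ge(1-\bar q)\mu\Delta/2$.*

*(b) If $\alpha=1$ and $\kappa=3+2\sqrt2$, then $\Delta_{\rm tr}>0$.*

*(c) If the losses are quadratic, then $\Delta_{\rm tr}\ge\mu\Delta/(1+2\sqrt\kappa)$.*

*(d) If $K=2$, then $\Delta_{\rm tr}\ge\mu\Delta$.*

*(e) If $q^2>K/(2K-2)$, there are losses with $\sum_{k=1}^K\nabla F_j(\theta_k^*)=0$ for every $j$. Hence, with $\alpha=1$, the value $\Delta_{\rm tr}=0$ occurs for every $\kappa>3+2\sqrt2$.*

### (2) Clustering performance

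A positive trained gap does not immediately give recovery. It exposes only one intruder at a time, and an expelled intruder can return when later gradients cancel earlier ones. Appendix B.3 shows that the returns eventually stop.

**Theorem 2.** *Suppose $\Delta_{\rm tr}>0$. Put $g=\min(\Delta_{\rm tr},\mu\Delta/2)$ and $J=\lceil32LW/g\rceil$, and suppose that*
$$\epsilon^2:=(1-\eta_0\mu)^{P-1}W^2+\frac{\eta_1\sigma^2}{\mu}\le\Big(\frac{g}{8L}\Big)^2. \tag{1}$$
*For every initialization and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 with the anchored rule has exactly the true clusters at all iterations*
$$t\ge\frac{\Gamma P}{\delta}\Big(1+\frac{C\sigma^2}{g^2}\Big),\qquad \Gamma=\exp\big(\mathcal O(K^2J\log^2J)\big).$$

For two distributions the original algorithm needs no change, and the bound is polynomial (Appendix B.4).

**Proposition 1.** *Let $K=2$ and $\alpha=1$, and suppose (1) holds with $g=\mu\Delta/2$. For any matching rule and initialization, with probability at least $1-\delta$, the clusters are exact from iteration*
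$$\mathcal O\Big(P\Big(\frac{\kappa W}{\Delta}+\frac1\delta+\frac{C\sigma^2}{\delta\mu^2\Delta^2}\Big)\Big)$$
*onward.*

**Remark 1** (Model convergence). After recovery, each model runs projected stochastic gradient descent on a single distribution. One can then stop clustering, set $\alpha=1$ and decrease the step sizes, as in Proposition 1 of Kim et al.

### (3) Sharpness

Appendices B.5–B.7 prove the following.

**Theorem 3.** *Let $\alpha=1$ and $\delta\in(0,1)$. Consider either*

*(a) the anchored rule and any $\kappa>3+2\sqrt2$, or*

*(b) the maximum-overlap rule and any $\kappa>1$.*

*There is an instance with Gaussian gradient noise that has the following property. For all step sizes allowed by Assumption 2 and all sufficiently large $P$, there is an initialization from which, with probability at least $1-\delta$, the clusters are wrong at every iteration. On this event every $K$-means partition and every matching is unique. In case (b) one can take $K=7$, $C=16$ and $d=6$.*

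Say that a rule *recovers* an instance if it solves Problem 1 almost surely whenever $\eta_1$ is small enough and $P$ is large enough given $\eta_0$.

**Corollary 1.** *Let $\alpha=1$. The anchored rule recovers every instance with condition number $\kappa$ if and only if $\kappa\le3+2\sqrt2$. The maximum-overlap rule does so if and only if $\kappa=1$.*

*Proof.* Apply Theorems 1–3, letting $\delta\to0$ in Theorem 2. When $\kappa=1$, the differences $\nabla F_i-\nabla F_j$ are nonzero constants, so (E1) of Lemma 2 below gives recovery under any rule. □

## 5. Worst-Case Evaluation

**Common mechanism.** Both instances in Theorem 3 contain one noisy distribution. The gradient sums of its clients drift apart like random walks, and $K$-means spends a cluster on each of these clients. The other distributions are noiseless and must share the remaining models. Ordinarily their differences would grow linearly and overtake the noise. Here the models circulate, and the differences that would split the shared clusters cancel in every period.

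**The simplex instance.** The optima of $N$ large clusters form a regular simplex. A small cluster containing client 1 joins each of them in turn and carries its model along. This makes every model serving them visit all vertices equally often, which produces the cancellation in Theorem 1(e).

**The conveyor instance.** Six noiseless distributions form two distant families, $\{1,2,3\}$ and $\{4,5,6\}$, and share three models. Maximum-overlap matching passes each model through one family and then through the other, as in Table 1. The gap gained in one family is lost in the other.

*Table 1.* Distributions served by each model in the conveyor instance. The period is 12.

| Sweep | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Model 1 | 3 | 23 | 123 | 123 | 12 | 1 | 6 | 56 | 456 | 456 | 45 | 4 |
| Model 2 | 12 | 1 | 6 | 56 | 456 | 456 | 45 | 4 | 3 | 23 | 123 | 123 |
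| Model 3 | 456 | 456 | 45 | 4 | 3 | 23 | 123 | 123 | 12 | 1 | 6 | 56 |

In both instances every distribution has at least two clients, and no cluster exceeds $C/2$. The learning rate $2/(C(\mu+L))$ in Theorem 1 of Kim et al. is therefore covered.

## 6. Conclusion and Discussion

The gradient gap assumption cannot be removed from the analysis of CFL-GP as published. With anchored matching it can be removed exactly up to $\kappa=3+2\sqrt2$. It can be removed at every $\kappa$ for quadratic losses or with a sufficiently heavy anchor.

These results locate a worst-case boundary. The constant $\Gamma$ is far too large to predict running times, and condition (1) excludes the short periods used in the experiments of Kim et al. The counterexamples are finely tuned and use degenerate noise, and we do not claim that they survive perturbation. Polynomial recovery times for general $K$, and short clustering periods, remain open.

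## References

Armacki, A., Bajović, D., Jakovetić, D., and Kar, S. A one-shot framework for distributed clustered learning in heterogeneous environments. arXiv:2209.10866, 2022.

Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018. arXiv:1706.02235.

Chow, Y. S. A martingale inequality and the law of large numbers. *Proceedings of the AMS*, 11, 1960.

Downing, D. J. and Ray, W. O. Uniformly Lipschitzian semigroups in Hilbert space. *Canadian Mathematical Bulletin*, 25, 1982.

Ghosh, A., Chung, J., Yin, D., and Ramchandran, K. An efficient framework for clustered federated learning. *NeurIPS*, 2020.

Kim, H., Kim, H., and de Veciana, G. Clustered federated learning via gradient-based partitioning. *ICML*, 2024.

Löffler, M., Zhang, A. Y., and Zhou, H. H. Optimality of spectral clustering in the Gaussian mixture model. *Annals of Statistics*, 49, 2021.

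Sattler, F., Müller, K.-R., and Samek, W. Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints. *IEEE TNNLS*, 32, 2020.

Shapley, L. S. Some topics in two-person games. *Advances in Game Theory*, 1964.

Sinha, P. and Chatterjee, S. The dynamics of collapse and recovery in clustered federated learning. arXiv:2610.28565, 2026.

Vardhan, H., Ghosh, A., and Mazumdar, A. An improved federated clustering algorithm with model-based clustering. *TMLR*, 2024.

Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

Werner, M., He, L., Jordan, M., Jaggi, M., and Karimireddy, S. P. Provably personalized and robust federated learning. arXiv:2306.08393, 2023.

Zamani, M., Glineur, F., and Hendrickx, J. M. On the set of possible minimizers of a sum of convex functions. arXiv:2403.05467, 2024.

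## A. Related Work

**Clustered Federated Learning.** The closest work is Kim et al. (2024), whose algorithm we analyze. Sattler et al. (2020) exploit the disagreement of gradients at one pooled optimum, which is the case of a point mass in Definition 1. Ghosh et al. (2020) analyze loss-based assignment from a warm start. Sinha and Chatterjee (2026) study the feedback between greedy routing and training.

Separated optima are already known to suffice under other protocols. Armacki et al. (2022) and Vardhan et al. (2024) cluster locally trained models. Werner et al. (2023) have every client compute gradients at every other client's model, and they give failure examples for several earlier algorithms. These results do not address cancellation in running averages over $K$ shared models.

**Techniques.** Zamani et al. (2024) use interpolation to describe the possible minimizers of a sum of convex functions. Our question concerns averages of gradients over such minimizers. The second-moment argument behind the constant $\sqrt2$ is akin to fixed-point theorems for uniformly Lipschitz maps in Hilbert space, which go back to Lifshitz (see Downing and Ray, 1982). The counting in Lemma 3 is the standard argument that porous sets have small measure. Cycling under responses to running averages is familiar from fictitious play (Shapley, 1964).

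## B. Technical Results

Put $m=(L+\mu)/2$, so that $m(1-q)=\mu$. A loss $F_j$ is $\mu$-strongly convex and $L$-smooth exactly when
$$T_j(\theta)=\theta-\nabla F_j(\theta)/m$$
is $q$-Lipschitz. The minimizer of $\sum_j\lambda_jF_j$ is the unique fixed point of $\sum_j\lambda_jT_j$. We use two published results.

**Fact 1** (Hájek–Rényi inequality; Chow, 1960). If a martingale $M_n$ in Euclidean space starts at $0$ and its increments have second moment at most $s^2$, then
$$\Pr\Big(\sup_{n\ge n_0}\|M_n\|/n>\xi\Big)\le\frac{2s^2}{n_0\xi^2}.$$

**Fact 2** (Wells, 1973; Azagra et al., 2018, Proposition 3.2 and Theorem 3.4). Let $q>0$. Values $f$ and gradients $G$ prescribed on an arbitrary set $E\subseteq\mathbb R^d$ extend to a function with $q$-Lipschitz gradient if and only if, for all $x,y\in E$,
$$f(y)-f(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\tfrac q4\|x-y\|^2-\tfrac1{4q}\|G(x)-G(y)\|^2. \tag{2}$$

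### B.1. Proof of Theorem 1

Fix $a$, $B$ and a probability measure $\nu$ on $\mathcal M(a,B)$, and let $D$ be the maximum in Definition 1. Let $\theta,\theta'$ be independent with law $\nu$. Put $u=\mathbb ET_a(\theta)$ and $s^2=\mathbb E\|\theta-u\|^2$.

For $j\in\{a\}\cup B$ we have $\|\mathbb ET_j(\theta')-u\|\le D/m$. Hence, for every $x$,
$$\|T_j(x)-u\|\le D/m+q\,\mathbb E\|x-\theta'\|. \tag{3}$$
Taking $x=\theta_j^*$ gives $(1-q)\|\theta_j^*-u\|\le D/m+qs$. Applying this to $a$ and to one member of $B$ yields
$$\mu\Delta\le2(D+mqs). \tag{4}$$

**Part (a).** The hypothesis rearranges to $\bar q<1$. We have $\mathbb E\|\theta-\theta'\|^2\le2s^2$, and therefore
$$\mathbb E\|T_a(\theta)-u\|^2=\tfrac12\mathbb E\|T_a(\theta)-T_a(\theta')\|^2\le q^2s^2.$$
Each $x\in\mathcal M(a,B)$ satisfies $x=(1-\alpha)T_a(x)+\alpha\sum_j\lambda'_jT_j(x)$ for some probability vector $\lambda'$ on $\{a\}\cup B$. By (3) and Minkowski's inequality,
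$$s\le(1-\alpha)qs+\alpha\big(D/m+\sqrt2\,qs\big)\le D/m+\bar qs.$$
Thus $ms\le D/(1-\bar q)$. Since $q\le\bar q$, (4) gives $\mu\Delta\le2D/(1-\bar q)$.

**Part (b).** The minimizer of a mixture depends continuously on its weights, so $\mathcal M(a,B)$ is compact. If $\Delta_{\rm tr}=0$, weak compactness provides $a$, $B$ and $\nu$ with $D=0$. With $q^2=1/2$, (3) gives
$$s^2\le\tfrac12\,\mathbb E_\theta\big(\mathbb E_{\theta'}\|\theta-\theta'\|\big)^2\le\tfrac12\mathbb E\|\theta-\theta'\|^2\le s^2.$$
Equality in Jensen's inequality means that, for almost every $\theta$, the distance $\|\theta-\theta'\|$ is almost surely constant. This constant is zero when $\theta$ lies in the support of $\nu$. Hence $s=0$, contradicting (4).

**Part (c).** Let $\bar\theta=\mathbb E\theta$ and $v=\nabla F_a(\bar\theta)$. The gradients are affine, so $\|\nabla F_j(\bar\theta)-v\|\le D$ for $j\in B$. If $\theta$ minimizes a mixture with Hessian $\mathbf H$, then
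$$\bar\theta-\theta=\mathbf H^{-1}(v+w)$$
for some $w$ with $\|w\|\le D$. Taking the inner product with $v$ and averaging gives $\mathbb E\,v^\top\mathbf H^{-1}v=-\mathbb E\,v^\top\mathbf H^{-1}w$. By Cauchy–Schwarz,
$$\|v\|^2/L\le\mathbb E\,v^\top\mathbf H^{-1}v\le\mathbb E\,w^\top\mathbf H^{-1}w\le D^2/\mu.$$
For $j\in B$, strong convexity now gives
$$\mu\Delta\le\|\nabla F_a(\bar\theta)\|+\|\nabla F_j(\bar\theta)\|\le(1+2\sqrt\kappa)D.$$

**Part (d).** Let $\theta$ minimize $\lambda F_1+(1-\lambda)F_2$ with $0<\lambda<1$, and put $h=\nabla F_2(\theta)-\nabla F_1(\theta)$. Then $\nabla F_2(\theta)=\lambda h$ and $\nabla F_1(\theta)=-(1-\lambda)h$. Strong convexity gives
$$\langle h,\theta_1^*-\theta_2^*\rangle\ge\mu\Big(\frac{\|\theta-\theta_1^*\|^2}{1-\lambda}+\frac{\|\theta-\theta_2^*\|^2}{\lambda}\Big)\ge\mu\Delta^2.$$
The resulting bound extends to $\lambda\in\{0,1\}$ by continuity. Averaging it gives $D\ge\mu\Delta$.

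**Part (e).** Apply the next lemma with $N=K$, and set $F_j=m(\frac12\|\cdot\|^2-\psi_j)$. Then $\theta_j^*=x_j$. Both $\sum_kx_k$ and $\sum_k\nabla\psi_j(x_k)$ vanish, so $\sum_k\nabla F_j(x_k)=0$. Finally, $K/(2K-2)\to1/2$ as $K\to\infty$. □

**Lemma 1.** *Let $x_1,\dots,x_N\in\mathbb R^{N-1}$ be unit vectors with pairwise inner products $-1/(N-1)$, and let $q^2>N/(2N-2)$. For each $j$ there is a function $\psi_j$ with $q$-Lipschitz gradient such that $\nabla\psi_j=x_j$ near $x_j$, and $\nabla\psi_j=-x_j/(N-1)$ near every other $x_k$.*

*Proof.* Prescribe these gradients at the vertices. Prescribe the value $\frac{N(N-2)}{2(N-1)^2}$ at $x_j$ and the value $0$ at the other vertices. The left side of (2) then vanishes for every pair of vertices. For distinct vertices the right side is positive, because
$$\|G(x)-G(y)\|^2\le\frac{N^2}{(N-1)^2}<q^2\frac{2N}{N-1}=q^2\|x-y\|^2.$$
Extend the data affinely to small balls around the vertices. Inequality (2) holds between different balls by continuity, and within one ball its left side is zero. Apply Fact 2. □

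### B.2. Spectral clustering and training error

Let $\theta_{k,n}$ be model $k$ as broadcast in sweep $n$, and let $\mathcal S_{k,n}$ be the cluster training it at that moment. Let $\hat\theta_{k,n}$ minimize the weighted loss of this cluster. Write $\mathbf G=\mathbf A+\mathbf E$, where $\mathbf A$ averages the population gradients at the broadcast models and $\mathbf E$ averages the noise.

**Lemma 2.** *Let $\zeta>0$, let $n_0\ge1$ be an integer, and define $\epsilon$ as in (1). Under any matching rule, with probability at least $1-2K(36KC\sigma^2+L^2\epsilon^2)/(n_0\zeta^2)$, the following hold.*

*(E1) At every cluster update after sweep $n_0$, clients placed in the same cluster have columns of $\mathbf A$ within distance $\zeta$.*

*(E2) For all $k$ and all $n_1<n_2$ such that $n_2\ge n_0$ and either $n_1=1$ or $n_1\ge n_0$,*
$$L\sum_{n_1<i\le n_2}\|\theta_{k,i}-\hat\theta_{k,i}\|\le L\epsilon(n_2-n_1)+2\zeta n_2.$$

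*Proof.* Apply Fact 1 to the noise sum of each block, with $s^2=C\sigma^2$ and $\xi=\zeta/(6\sqrt K)$. Outside an event of probability at most $72K^2C\sigma^2/(n_0\zeta^2)$, we have $\|\mathbf E\|_F\le\zeta/6$ after sweep $n_0$.

We now follow Löffler et al. (2021) and Kim et al. Let $\hat{\mathbf G}$ be the rank-$K$ projection of $\mathbf G$. Obtain $\bar{\mathbf G}$ by replacing each column of $\hat{\mathbf G}$ by its $K$-means centroid. The matrix $\mathbf A$ has at most $K$ distinct columns, so optimality of the two steps gives
$$\|\hat{\mathbf G}-\mathbf G\|_F\le\|\mathbf E\|_F,\qquad\|\bar{\mathbf G}-\hat{\mathbf G}\|_F\le\|\mathbf A-\hat{\mathbf G}\|_F\le2\|\mathbf E\|_F.$$
Hence $\|\bar{\mathbf G}-\mathbf A\|_F\le4\|\mathbf E\|_F$. Two clients with the same centroid therefore have columns of $\mathbf A$ within $4\sqrt2\|\mathbf E\|_F\le\zeta$. This proves (E1).

A projected step of size $\eta$ toward a minimizer $\hat\theta\in\Theta$ satisfies, conditionally on the past,
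$$\mathbb E\|\theta^+-\hat\theta\|^2\le(1-\eta\mu)\|\theta-\hat\theta\|^2+\eta^2\sigma^2.$$
For $i\ge2$, the model $\theta_{k,i}$ has taken $P-1$ such steps since the preceding cluster update. Given the history up to that update, $\|\theta_{k,i}-\hat\theta_{k,i}\|$ thus has second moment at most $\epsilon^2$ and mean at most $\epsilon$. Subtract the conditional means and apply Fact 1 with $\xi=\zeta/L$ for each $k$. This proves (E2). □

### B.3. Proof of Theorem 2

**Proof Sketch.**

- **[Expulsion]** In any long window, some intruder in an anchor's cluster is absent near one end of the window.
- **[Counting]** Applying this at many scales shows that intruders are present for only a small fraction of the time.
- **[Isolation]** The anchor's model is then usually near its optimum, which expels all intruders permanently. We repeat the argument with the next anchor.

Put $V=2LW$, $H=\lceil2J(K+\ln J)\rceil$ and $\zeta=g/(32J^H)$. Note that $J\ge64$, $V/J\le g/16$ and $L\epsilon\le g/8$. With
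$$n_0=\big\lceil2^{17}K^2J^{2H}(1+C\sigma^2/g^2)/\delta\big\rceil,$$
the event of Lemma 2 has probability at least $1-\delta$. We work on this event.

**Lemma 3.** *Suppose that a client with distribution $a$ is an anchor after every cluster update from sweep $s>n_0$ onward. Then, from sweep $J^{H+2}s$ onward, no cluster update mixes $a$ with another distribution.*

*Proof.* The client keeps one model, say model $k$. For $j\ne a$, put
$$h_j=\nabla F_j-\nabla F_a,\qquad y_j(n)=\sum_{i\le n}h_j(\theta_{k,i}).$$
The map $h_j=m(T_a-T_j)$ is $L$-Lipschitz, and $\|h_j\|\le V$ on $\Theta$.

Say that $j$ *intrudes* at $i>s$ if $\mathcal S_{k,i}$ meets $\mathcal S_j^*$. That cluster was formed when block $k$ contained $i-1$ samples. By (E1),
$$j\text{ intrudes at }i\ \Longrightarrow\ \|y_j(i-1)\|\le\zeta i. \tag{5}$$
For an interval $I$ of indices, let $B(I)$ be the set of distributions that intrude somewhere in $I$.

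Fix $n\ge J^{H+1}s$ and put $\ell=\lfloor(n-s)/J^H\rfloor$. The interval $I_0=(n-\ell J^H,n]$ omits at most $s+J^H\le2n/J$ indices of $[n]$. Divide $I_0$ into $J$ equal children, and repeat to depth $H$. Every internal node $I$ satisfies $|I|\ge J\ell\ge n/J^H$.

*Expulsion.* Let $I=(n_1,n_2]$ be an internal node with $B(I)\ne\emptyset$. All $\hat\theta_{k,i}$ with $i\in I$ lie in $\mathcal M(a,B(I))$. By Definition 1, some $j\in B(I)$ satisfies
$$\Big\|\sum_{i\in I}h_j(\hat\theta_{k,i})\Big\|\ge g|I|.$$
Suppose that $j$ intrudes in both the first and the last child of $I$. By (5), both $\|y_j(n_1)\|$ and $\|y_j(n_2)\|$ are at most $\zeta n+V|I|/J$. With (E2), this gives
$$\Big\|\sum_{i\in I}h_j(\hat\theta_{k,i})\Big\|\le4\zeta n+\frac{2V|I|}{J}+L\epsilon|I|\le\frac38g|I|,$$
a contradiction. Hence some child $I'$ has $B(I')\subsetneq B(I)$.

*Counting.* Descend from $I_0$ by choosing children uniformly at random. Consider the potential $2^{|B(I)|}\mathbf 1\{B(I)\ne\emptyset\}$. It never increases, and at each step it is at least halved with probability at least $1/J$. The fraction of leaves containing an intrusion is therefore at most
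$$2^K\big(1-\tfrac1{2J}\big)^H\le1/J.$$

*Isolation.* All but at most $3n/J$ indices $i\le n$ lie in $I_0$ and have no intruder. For these indices $\hat\theta_{k,i}=\theta_a^*$. Hence, for every $j\ne a$,
$$\|y_j(n)-n\nabla F_j(\theta_a^*)\|\le\frac{6Vn}{J}+L\epsilon n+2\zeta n\le gn.$$
Since $\|\nabla F_j(\theta_a^*)\|\ge\mu\Delta\ge2g$, we obtain $\|y_j(n)\|/n\ge\mu\Delta/2>\zeta$ for all $n\ge J^{H+1}s$. Now (E1) proves the lemma. □

Order the distributions by their lowest-numbered clients $c_1<\dots<c_K$. Client $c_1=1$ is always an anchor, so Lemma 3 with $s=n_0+1$ isolates the first distribution. Once the first $r-1$ distributions are isolated, $c_r$ is the lowest-numbered remaining client. It is therefore always an anchor, and Lemma 3 applies again.

From sweep $J^{K(H+2)}(n_0+1)$ onward, no cluster is mixed. There are $K$ clusters and $K$ distributions, so the partition is exact. Each sweep lasts $KP$ iterations, which gives the stated bound. □

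### B.4. Proof of Proposition 1

Apply Lemma 2 with $\zeta=\mu\Delta/8$, choosing $n_0\ge22\kappa W/\Delta$ large enough that the failure probability is at most $\delta$. Every $\hat\theta_{1,i}$ lies in $\mathcal M(1,\{2\})$, regardless of the matching. For $n\ge n_0$, Theorem 1(d) and (E2) with $n_1=1$ give
$$\Big\|\sum_{i\le n}(\nabla F_2-\nabla F_1)(\theta_{1,i})\Big\|\ge\mu\Delta(n-1)-2LW-\frac{5\mu\Delta n}{16}\ge\frac{\mu\Delta n}{2}.$$
By (E1), neither cluster is mixed after sweep $n_0$. □

### B.5. Making the algorithm follow a schedule

From now on $\alpha=1$, and we normalize $m=1$. A *schedule* consists of:

- a finite set $\mathcal A$ of distributions, divided into *families*, with $w_j\ge2$ clients of distribution $j$;
- losses $F_j=\frac12\|\cdot\|^2-\psi_j$ on $\mathbb R^{d_0}$ with distinct minimizers, where $T_j=\nabla\psi_j$ is $q$-Lipschitz;
- a periodic sequence of partitions $\mathcal P_n=(B_{1,n},\dots,B_{K'\!,n})$ of $\mathcal A$, for $n\ge1$, with $K'<|\mathcal A|$.

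Let $x_{k,n}$ minimize $\sum_{j\in B_{k,n}}w_jF_j$. For collections of vectors $Q=(Q_j)$ and $y=(y_j)$, define
$$\langle Q,y\rangle_{\mathcal P}=\sum_{B\in\mathcal P}\sum_{j\in B}w_j\langle Q_j-\bar Q_B,\,y_j-\bar y_B\rangle,$$
where bars denote weighted means. Thus $\langle y,y\rangle_{\mathcal P}$ is the $K$-means cost. Call a partition of $\mathcal A$ *admissible* if it has at most $K'$ parts and no part mixes families. We require four conditions.

**(S1)** Given the old clusters $\mathcal P_n$ and the unordered parts of $\mathcal P_{n+1}$, the matching rule must return $\mathcal P_{n+1}$.

**(S2)** Each $T_j$ is constant in a neighborhood of each $x_{k,n}$.

**(S3)** For each $k$, the sum of $T_j(x_{k,n})$ over one period depends only on the family of $j$.

**(S4)** There are vectors $Q_j,o_j\in\mathbb R^{d_0}$ with the following properties. The dimension of $\operatorname{span}\{Q_j\}$ plus the number of families is at most $K'$. Each $\mathcal P_n$ is admissible and minimizes $\langle Q,Q\rangle_{\mathcal P}$ over admissible partitions. Among these minimizers, it uniquely minimizes $\langle Q,y(n)\rangle_{\mathcal P}$, where
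$$y_j(n)=o_j+\sum_{i<n}T_j(x_{1,i}).$$

**Lemma 4.** *A schedule satisfying (S1)–(S4) yields an instance with the property in Theorem 3, with $K=|\mathcal A|+1$, $C=\sum_jw_j+K-K'$ and $d=d_0+4$.*

*Proof.* **The instance.** Fix a large number $R$. Add one coordinate, with unit vector $e_0$, on which the functions $\psi_j$ do not depend. Number the families, and let $\varphi(j)$ be the family of $j$.

Keep each $\psi_j$ unchanged on a closed ball that contains all trained models in its interior. On the unit balls around two distant points $p$ and $-p$, prescribe affine functions that vanish at the centers, with gradients
$$RQ_j+o_j+R^2\varphi(j)e_0\quad\text{near }p,\qquad 0\quad\text{near }-p.$$
Inequality (2) holds within each of the three balls. Between different balls, its left side is $\mathcal O(\|p\|)$ and its right side has order $\|p\|^2$. For large $\|p\|$, Fact 2 therefore gives extensions with $q$-Lipschitz gradients. We use these extensions from now on. The trained models of $\mathcal A$ are unchanged.

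Add a *spare* distribution with loss $\frac12\|\cdot+p\|^2$ and $K-K'\ge2$ clients, numbered last. Finally, add three coordinates $z$, and add $\frac12\|z\|^2$ to every loss. The spare clients have independent $\mathcal N(0,s^2I_3)$ gradient noise in $z$, and there is no other noise. Let $\Theta$ be the product of a sufficiently large ball with the unit ball in $z$.

**The initialization.** Start from $\mathcal P_1$, with each spare client alone in one of the last $K-K'$ clusters. All models start with $z=0$, and all except model 1 start at $-p$.

Model 1 starts at the point that its first step sends to $p$. This point solves $\theta=p+\eta\nabla F(\theta)$, where $F$ is the loss of its cluster. It exists because $\eta L<1$. It lies within $\|\nabla F(p)\|/\mu$ of $p$, so one choice of $\Theta$ serves all step sizes.

**The forced run.** Consider the run in which every update of sweep $n$ is forced to return $\mathcal P_n$ together with the spare singletons. We show that, with probability at least $1-\delta$, this is always the unique $K$-means solution. Both matching rules leave unchanged clusters with their models. By (S1) and induction, the actual run then equals the forced run. Since $K'<|\mathcal A|$, some cluster is always mixed.

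In the forced run, the spare models stay at $-p$ outside the $z$ coordinates. The other models are trained without noise, and come within $(1-\eta_0\mu)^{P-1}W$ of their cluster's optimum in each period. For large $P$, the broadcasts therefore satisfy:

- $\theta_{1,1}=p$;
- $\theta_{1,n}$ lies in the neighborhood of $x_{1,n-1}$ given by (S2), for $n\ge2$;
- $\theta_{k,n}$ lies in the neighborhood of $x_{k,n}$, for $2\le k\le K'$.

At an update in sweep $n$, multiply $\mathbf G$ by $n$, which does not affect clustering. A client of distribution $j\in\mathcal A$ then has column $Z-Y_j$, where $Z$ is common to all these clients. The first block of $Y_j$ is
$$RQ_j+y_j(n)+R^2\varphi(j)e_0.$$
For $2\le k\le K'$, block $k$ is a partial sum of $T_j(x_{k,i})$, multiplied by a factor that is at most $2$ and independent of $j$. The other blocks vanish.

By (S3), $Y_j$ is the sum of three terms: $RQ_j$ in the first block, a vector depending only on the family, and a remainder of norm at most $r$. Here $r$ does not depend on $R$ or on the update.

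**The optimal partition before projection.** An admissible partition has cost
$$R^2\langle Q,Q\rangle_{\mathcal P}+2R\langle Q,y(n)\rangle_{\mathcal P}+\mathcal O(1).$$
By (S3), the middle coefficient takes finitely many values. A partition that mixes families costs at least $R^4/2$. By (S4), there is thus $c_0>0$ such that, for large $R$, the partition $\mathcal P_n$ beats every other partition of $\mathcal A$ into at most $K'$ parts by at least $c_0R$.

Choose $\Lambda$ so that $\Lambda^2/2$ always exceeds the cost of $\mathcal P_n$ by $c_0R$. Compare a spare client's column with any other column. In the $z$ coordinates of the first block, their difference is $\mathcal N(0,ns^2I_3)$ or $\mathcal N(0,2ns^2I_3)$. It has norm at most $\Lambda$ with probability at most $(\Lambda/s)^3n^{-3/2}$.

Choose $s$ with $3C^2(\Lambda/s)^3\le\delta$. By a union bound, with probability at least $1-\delta$ all these distances exceed $\Lambda$ in all sweeps. Any partition in which a spare client is not alone then costs more than $\Lambda^2/2$. So the forced partition wins by $c_0R$ among all partitions into at most $K$ parts that keep each distribution of $\mathcal A$ together.

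**The projection.** Deleting the remainders leaves a matrix of rank at most $K'+(K-K')=K$, by (S4). The rank-$K$ projection therefore discards squared Frobenius norm at most $Cr^2$. By orthogonality, it lowers the cost of each partition by an amount in $[0,Cr^2]$. Taking $c_0R>Cr^2$ preserves the strict winner.

It remains to exclude an optimal partition that splits a distribution of $\mathcal A$. Fix the centroids of such a partition. Clients of one distribution have identical columns, so they are equidistant from all the centroids they use. Moving each split distribution entirely to one of its centroids gives another optimal partition. This must be the forced one, and so has $K$ nonempty parts. Two different choices for one distribution then give two different optimal partitions that keep all distributions of $\mathcal A$ together, a contradiction. □

### B.6. Proof of Theorem 3(a)

Choose $N$ with $q^2>N/(2N-2)$, and take $x_j$ and $\psi_j$ from Lemma 1. Let $\mathcal A=\{0,1,\dots,N\}$ be a single family, with $\psi_0=0$. The minimizers $0,x_1,\dots,x_N$ are distinct. Distribution $0$ has clients 1 and 2, and every other distribution has $w$ clients.

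Put $K'=N$. In sweep $n$, model 1 serves $\{0,j\}$, where $j\in[N]$ and $j\equiv n\pmod N$. All other distributions are alone.

**(S1).** When distribution $0$ moves from $j$ to $j+1$, client 1 keeps model 1. The unchanged clusters keep their models. Distribution $j$ must therefore take the model that served $j+1$. This defines the order of the parts.

**(S2).** The optimum of $\{j\}$ is $x_j$, and the optimum of $\{0,j\}$ is $\frac{w}{w+2}x_j$ once $w$ is large. Both lie in the neighborhood of $x_j$ given by Lemma 1.

**(S3).** Model 1 visits the vertices cyclically. Every other model stays at a vertex for $N-1$ sweeps and then moves to the preceding vertex. Over the period $N(N-1)$, each model visits all vertices equally often. The sums vanish because $\sum_kT_j(x_k)=0$ for every $j\in\mathcal A$.

**(S4).** Take $Q_0=o_0=0$, and take $Q_j=x_j$ and $o_j=(j/N)x_j$ for $j\ge1$. The span has dimension $N-1$.

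The part $\{0,j\}$ contributes $2w/(w+2)<2$ to $\langle Q,Q\rangle_{\mathcal P}$. Any part containing two of $1,\dots,N$ contributes more than $w\ge2$. The minimizers are therefore the $N$ partitions that merge $0$ with one $j$. For such a partition, $\langle Q,y(n)\rangle_{\mathcal P}$ is $2w/(w+2)$ times
$$\langle x_j,y_j(n)\rangle=\frac jN+\frac{N}{N-1}\,\#\{1\le i<n:i\equiv j\}-\frac{n-1}{N-1}.$$
This is smallest for the lowest-numbered vertex among those visited least often, which is $j\equiv n$. Lemma 4 completes the proof. □

### B.7. Proof of Theorem 3(b)

Take the two families and the schedule of Table 1, with $w_j=2$ and $K'=3$. The unordered partitions cycle through
$$\mathcal U_1=12|3|456,\quad\mathcal U_2=1|23|456,\quad\mathcal U_3=123|45|6,\quad\mathcal U_4=123|4|56.$$

**(S1).** Count overlap in distributions. From $\mathcal U_1$ to $\mathcal U_2$, the matching in Table 1 has overlap $5$, and every other matching has at most $4$. From $\mathcal U_2$ to $\mathcal U_3$ it has overlap $4$, and every other matching has at most $3$. The remaining two transitions follow by exchanging the families.

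**A steering sequence.** Let $\mathbf u_1,\dots,\mathbf u_4$ be the standard basis of $\mathbb R^4$, with indices read modulo $4$. Define a sequence $\beta(n)$ of period $12$ by $\beta(n)=-\mathbf u_n$ for $n\in\{1,2,6,7,8,12\}$, and
$$\begin{aligned}
\beta(3)&=-3\mathbf u_3-2\mathbf u_4,&\beta(5)&=-3\mathbf u_1-2\mathbf u_4,&\beta(4)&=\tfrac12\big(\beta(3)+\beta(5)\big),\\
\beta(9)&=-3\mathbf u_1-2\mathbf u_2,&\beta(11)&=-3\mathbf u_3-2\mathbf u_2,&\beta(10)&=\tfrac12\big(\beta(9)+\beta(11)\big).
\end{aligned}$$
The unique smallest coordinate of $\beta(n)$ has index $n$ modulo $4$. Define $\phi(n)\in\mathbb R^6$ by $\phi_2=\phi_5=0$ and the invertible linear system
$$\beta=\big(\tfrac12\phi_1-\phi_3,\ \phi_1-\tfrac12\phi_3,\ \tfrac12\phi_4-\phi_6,\ \phi_4-\tfrac12\phi_6\big).$$
Within a period, model 1 repeats a cluster only in sweeps $3,4$ and $9,10$. By the two midpoint conditions, the increment $\phi(n+1)-\phi(n)$ depends only on $B_{1,n}$.

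**The losses.** Work in $\mathbb R^2$ with basis $e_1,e_2$. Put $\varrho=4/q$ and $(\tau_1,\dots,\tau_6)=(-1,0,1,-1,0,1)$. Let $\pi_j=-1$ in the first family and $\pi_j=1$ in the second.

To each of the ten clusters $B$ in Table 1, associate the disc of radius $1/8$ centered at $(\bar\pi_B\varrho+\bar\tau_B)e_1$. The ten centers are at least $1/2$ apart. Using cutoffs, choose smooth compactly supported functions $\Phi_j$ with
$$\nabla\Phi_j=\big(\phi_j(n+1)-\phi_j(n)\big)e_2\quad\text{on the disc of }B_{1,n}.$$
Let $\chi(x)$ be $2\langle x,e_1\rangle/\varrho$ clipped to $[-1,1]$, and set
$$T_j(x)=\pi_j\big(\varrho+\tau_j\chi(x)\big)e_1+\gamma\nabla\Phi_j(x).$$
This is a gradient field. Its first term is $q/2$-Lipschitz, so $T_j$ is $q$-Lipschitz for small $\gamma>0$.

**(S2).** Every $T_j$ is constant on every disc. On the discs of its own family it equals $(\pi_j\varrho+\tau_j)e_1+\mathcal O(\gamma)$. For small $\gamma$, the mean of these constants over $j\in B$ lies inside the disc of $B$. It is thus a fixed point, and so is the optimum of $B$. Likewise, the six individual minimizers are $(\pi_j\varrho+\tau_j)e_1+\mathcal O(\gamma)$, and they are distinct.

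**(S3).** Every model runs through a cyclic shift of the first row of Table 1. Over a period, $\chi$ equals each of $1$ and $-1$ six times, and the increments of $\phi_j$ telescope. The sum of $T_j$ is therefore $12\pi_j\varrho e_1$, which depends only on the family.

**(S4).** Take $Q_j=\tau_je_2$ and $o_j=\gamma\phi_j(1)e_2$. The span is one-dimensional, there are two families, and $\langle e_2,y_j(n)\rangle=\gamma\phi_j(n)$.

Each $\mathcal U_i$ has $\langle Q,Q\rangle_{\mathcal U_i}=5$. The other admissible partitions are $123|456$, $13|2|456$ and $123|46|5$, and each has value $8$. Finally, direct substitution gives
$$\langle Q,y(n)\rangle_{\mathcal U_i}=2\gamma\big(\phi_3(n)-\phi_1(n)+\phi_6(n)-\phi_4(n)+\beta_i(n)\big),$$
which is uniquely minimized at $i\equiv n\pmod4$. Lemma 4 applies with $K=7$, $C=12+4=16$ and $d=6$. □
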